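# A Polynomial-Time Strictly Complementary Reformulation for Semidefinite Problems with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any semidefinite program with rational data can be converted in polynomial time into one that is primal and dual strictly feasible and has a unique, strictly complementary solution. This solution determines whether the original problem is infeasible, is unbounded, or has an unattained infimum. When minimizers exist, it yields one exactly, through a linear map and a division. No constraint qualification is needed. The construction also covers linear matrix inequalities and monotone mixed linear complementarity problems with rational data. The main tool, valid for real data, is a polynomial-size system of determinantal equations that describes without multiplicity the face to which an infeasible central path converges. The new program can be extremely ill conditioned, and the result does not give a polynomial-time algorithm for semidefinite programming.

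## 1 Introduction

The semidefinite programming problem (SDP) is

$$\min f(u)\quad\text{subject to}\quad u\in\mathcal A,\quad F(u)\succeq0, \tag{1}$$

where $\mathcal A$ is an affine space, $f$ and $F$ are affine, and the values of $F$ are symmetric matrices with a given block-diagonal pattern. A matrix $W\succeq0$ with the same pattern is *dual feasible* if $f-\langle W,F\rangle$ is constant on $\mathcal A$. A *solution* is a feasible pair $(u,W)$ with $F(u)W=0$, and it is *strictly complementary* if $F(u)+W\succ0$. We call (1) *regular* if it has exactly one solution and that solution is strictly complementary. This amounts to strict complementarity together with primal and dual nondegeneracy [1].

A related problem is the monotone mixed complementarity problem

$$(Y,0)=M(X,x)+q,\qquad X,Y\succeq0,\qquad \langle X,Y\rangle=0, \tag{2}$$

where $x$ is a free vector and $M$ is a positive semidefinite, possibly nonsymmetric, linear operator. For diagonal $X$ and $Y$ it is the mixed linear complementarity problem (MLCP), which contains linear and convex quadratic programming.

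Wright [26] gave an interior-point algorithm for the MLCP that converges if the problem is feasible, and converges subquadratically if there is a strictly complementary solution. Methods of that type need the second assumption [18]. His paper ends by observing that, for linear programming, the reformulation of Ye, Todd, and Mizuno [27] makes both assumptions true.

Beyond linear programming, homogeneous embeddings supply only the first assumption: their solutions are maximally, but not always strictly, complementary [3, 9]. For the MLCP one can modify the algorithm instead [17], because degenerate components vanish like the square root of the gap. The situation for SDP is much worse. For instance, the problem

$$\min x_k\quad\text{subject to}\quad\begin{bmatrix}1&x_{j-1}\\x_{j-1}&x_j\end{bmatrix}\succeq0,\quad j=1,\dots,k,$$

has feasible points with objective value $\epsilon^{2^k}$ at distance at least $\epsilon$ from its minimizer (see [24]). The standard local convergence theorems for SDP [2, 11, 16] assume strict complementarity, and some assume nondegeneracy too.

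In this paper we prove that, for rational data, all these assumptions can be obtained by reformulation. From any instance of (1) or (2) we construct in polynomial time one regular SDP. As in [27], its solution supplies numbers $\tau$ and $\kappa$, exactly one of which is positive. If $\tau>0$, division by $\tau$ gives an exact minimizer of (1) or solution of (2). If $\kappa>0$, there is none.

Exactness is the difficulty. Generic perturbations remove degeneracy [1], but they move the solution, and one cannot round back as in linear programming because the solution can have exponential algebraic degree [20]. Facial reduction [7] and the reformulations of Liu and Pataki [14] require exact solutions of auxiliary problems. Ramana's dual [22] can be written down in polynomial time and closes the duality gap, but it need not be strictly feasible or strictly complementary. The closest reductions we know are those of Permenter, Friberg, and Andersen [21] and of Lourenço, Muramatsu, and Tsuchiya [15]. They solve a general SDP through a sequence of strictly feasible problems. Each is built from exact solutions of earlier ones, and none is guaranteed to be strictly complementary.

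Our main technical result is Theorem 3.3. The rates at which the central path vanishes in different directions, studied in [4, 23], define a chain of subspaces. We show that this chain is a simple zero of polynomially many determinantal equations, however degenerate the problem is. Kolmogorov, Naldi, and Zapata [12] construct equations for which a solution of maximum rank is an isolated real zero, possibly a multiple one. General deflation methods [13] remove multiplicity, but without a polynomial bound on size.

We borrow several ideas. The proof of Theorem 3.3 was suggested by the rigidity of optimal destabilizing flags in invariant theory [10]. Program (9) is a matrix form of the constraints behind Nesterov's parabolic target space [19]. Arithmetic circuits were encoded in SDPs by Tarasov and Vyalyi [25], and exactness of the relaxation of a nearest-point problem near a smooth point is the principle of [8]. The repeated squaring in Section 6 goes back to Khachiyan (see [22]).

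Section 2 contains preliminary results. The determinantal equations are derived in Section 3, and Section 4 shows how to identify them from one point of the path. The reformulation is built in Section 5, and its parameters are fixed in Section 6. Section 7 returns to (1) and (2).

We write $\mathbb S^n$ for the symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}XY$. For positive functions, $g\asymp h$ means that $g/h$ and $h/g$ are bounded as $\mu\downarrow0$. A semialgebraic function of $\mu$ has a limit in $[-\infty,\infty]$ as $\mu\downarrow0$, and a positive one is asymptotic to $c\mu^a$ with $c>0$ and $a$ rational [5]. A statement holds for $s\ll\theta\ll\delta\ll1$ if it holds for all small $\delta>0$, all $\theta>0$ below a bound depending on $\delta$, and all $s>0$ below a bound depending on both.

## 2 Regular Programs and the Central Path

The equality conditions for a solution of (1) form the square system $\Psi=0$, where

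$$\Psi(u,W)=\big(\nabla_{\mathcal A}(f-\langle W,F\rangle),\ F(u)W+WF(u)\big),\qquad u\in\mathcal A, \tag{3}$$

and $\nabla_{\mathcal A}$ is the gradient along $\mathcal A$. The following facts are essentially known [2].

**Lemma 2.1** *(i) If $F$ and $W$ are symmetric, $F+W\succ0$, and $FW+WF=2\mu I$ with $\mu\ge0$, then $F,W\succeq0$ and $FW=\mu I$.*

*(ii) If (1) is regular, the Jacobian of $\Psi$ is nonsingular at the solution. The problem is then primal and dual strictly feasible, and its central path extends analytically to $\mu=0$.*

*Proof.* For (i), let $\Delta=F-W$. Then $(F+W)^2=\Delta^2+4\mu I$, so $F$ and $W$ equal $\frac12\big((\Delta^2+4\mu I)^{1/2}\pm\Delta\big)$.

For (ii), choose an orthonormal basis in which $F(u)=\operatorname{diag}(\Lambda,0)$ and $W=\operatorname{diag}(0,\Sigma)$, with $\Lambda,\Sigma$ positive diagonal. Let $(\dot u,\dot W)$ be a null vector of the Jacobian, and let $\dot F$ be the corresponding change in $F$. The first part of (3) gives $\langle\dot F,\dot W\rangle=0$. The second gives

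$$\dot W_{11}=0,\qquad\dot F_{22}=0,\qquad\dot F_{12}\Sigma+\Lambda\dot W_{12}=0.$$

Hence $\langle\dot F_{12},\Lambda^{-1}\dot F_{12}\Sigma\rangle=0$, so both off-diagonal blocks vanish. Then $(u,W)+\epsilon(\dot u,\dot W)$ is a solution for small $\epsilon$, and uniqueness forces $(\dot u,\dot W)=0$. The remaining claims follow from (i) and the implicit function theorem applied to $\Psi=(0,2\mu I)$. ∎

Until Section 7 we consider a homogeneous problem. Let $L\subset\mathbb S^n$ be a linear subspace with basis $A_1,\dots,A_m$. We call $(X,N)$ a *maximal pair* if

$$X\in L,\quad X,N\succeq0,\quad X+N\succ0,\quad X'N=0\ \text{ for all }X'\in L\text{ with }X'\succeq0. \tag{4}$$

In that case the range of $X$ equals $\ker N$, so it contains the range of every such $X'$.

For $\mu\in(0,1]$, let $X(\mu)$ be the unique minimizer of $\operatorname{tr}X-\log\det X$ over the positive definite matrices in $L+\mu I$. With $Y(\mu)=\mu X(\mu)^{-1}$, the optimality conditions are

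$$X(\mu)-\mu I\in L,\qquad Y(\mu)-\mu I\in L^\perp,\qquad X(\mu)Y(\mu)=\mu I. \tag{5}$$

This is the infeasible central path that starts at $(I,I)$. It is semialgebraic.

**Lemma 2.2** *For $0<\nu\le\mu\le1$ we have*

$$\operatorname{tr}X(\mu)+\operatorname{tr}Y(\mu)=n(1+\mu),\qquad \frac{\mu}{2n}I\preceq X(\mu)\preceq2nI,\qquad X(\nu)\preceq4nX(\mu). \tag{6}$$

*The limit $X^*=\lim_{\mu\downarrow0}X(\mu)$ lies in $L$, and $\ker X^*\subset\ker X'$ for all $X'\in L$ with $X'\succeq0$.*

*Proof.* By (5), $X(\nu)-\nu I$ is orthogonal to $X(\mu)^{-1}-I$. Thus

$$\langle X(\nu),X(\mu)^{-1}\rangle=\operatorname{tr}X(\nu)+(\nu/\mu)\operatorname{tr}Y(\mu)-n\nu .$$

Setting $\nu=\mu$ gives the first relation in (6), which implies the second. The right-hand side is then at most $4n$, which gives the third. Similarly $\langle X',X(\mu)^{-1}\rangle=\operatorname{tr}X'$, so $X'\preceq(\operatorname{tr}X')X(\mu)$. Let $\mu\downarrow0$. ∎

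Each point of the path solves a regular SDP. Let $\mathcal B$ be the linear space of vectors $y=(t_0,t_1,t_2,X,Y,\omega)$ with

$$X-\omega I\in L,\qquad Y-\omega I\in L^\perp,\qquad\operatorname{tr}X+\operatorname{tr}Y=n(t_0+\omega), \tag{7}$$

and define

$$t(y)=(t_0,t_1,t_2),\qquad F_0(y)=\begin{bmatrix}X&t_2I\\t_2I&Y\end{bmatrix}. \tag{8}$$

The component $t_1$ is not used until Section 4.

**Lemma 2.3** *Let $\delta\in\mathbb R$, $\theta\in(0,1)$, and $\mu=\theta^2$. The program*

$$\min n\omega\quad\text{subject to}\quad y\in\mathcal B,\quad t(y)=(1,\delta,\theta),\quad F_0(y)\succeq0 \tag{9}$$

*is regular, with solution*

$$\hat y=(1,\delta,\theta,X(\mu),Y(\mu),\mu),\qquad\hat W=\begin{bmatrix}Y(\mu)&-\theta I\\-\theta I&X(\mu)\end{bmatrix}.$$

*Moreover,*

$$n\omega-\langle\hat W,F_0(y)\rangle=-n\theta^2t_0+2n\theta t_2\qquad\text{for all }y\in\mathcal B. \tag{10}$$

*Proof.* For $y\in\mathcal B$ we have $X-\omega I\perp Y(\mu)-\mu I$ and $Y-\omega I\perp X(\mu)-\mu I$. Adding these relations and using the trace equations in (6) and (7), we obtain

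$$\langle X,Y(\mu)\rangle+\langle Y,X(\mu)\rangle=n\mu t_0+n\omega,$$

which is (10). Also $F_0(\hat y)\hat W=0$ and $F_0(\hat y)+\hat W\succ0$. By Lemma 2.1(i), $(\hat y,\hat W)$ is a strictly complementary solution. Any minimizer satisfies $F_0(y)\hat W=0$. The off-diagonal blocks of this equation give $X=X(\mu)$ and $Y=Y(\mu)$, so $y=\hat y$.

Let $\mathcal D$ be the space of components $(X,Y)$ of those $y\in\mathcal B$ with $t(y)=0$. Its elements are $(B+\omega I,C+\omega I)$, where $B\in L$, $C\in L^\perp$, and $n\omega=-\operatorname{tr}(B+C)$. This parametrization is injective, and $\langle X,Y\rangle=0$ on $\mathcal D$. Since $\dim\mathcal D=\dim\mathbb S^n$, the space $\mathcal D$ is its own orthogonal complement for the form $\langle X,Y'\rangle+\langle Y,X'\rangle$.

The difference $\Delta$ of two dual solutions therefore has $(\Delta_{22},\Delta_{11})\in\mathcal D$, so $\langle\Delta_{11},\Delta_{22}\rangle=0$. Since $F_0(\hat y)\Delta=0$, we can write

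$$\Delta=\begin{bmatrix}\theta X(\mu)^{-1}\\-I\end{bmatrix}R\begin{bmatrix}\theta X(\mu)^{-1}&-I\end{bmatrix},\qquad R\in\mathbb S^n.$$

Hence $\langle X(\mu)^{-1}RX(\mu)^{-1},R\rangle=0$, and $R=0$. ∎

## 3 Equations for the Limit of the Path

In this section $L$ is any real subspace. For $v\ne0$, define the *weight* $w(v)$ by

$$v^TX(\mu)v\asymp\mu^{2w(v)},$$

and put $w(0)=\infty$. By (6), $w(v)\in[0,\frac12]$ for $v\neq0$. Note that $w(v)>0$ exactly when $v\in\ker X^*$. The sets $\mathcal V_a=\{v\mid w(v)\ge a\}$ are nested subspaces, by the triangle inequality for the norm defined by $X(\mu)$. We call a basis *adapted* if each $\mathcal V_a$ is spanned by the basis vectors that it contains.

Fix an adapted basis $V^*=[v_1^*,\dots,v_n^*]$. Let $w_i=w(v_i^*)$ and $D(\mu)=\operatorname{diag}(\mu^{w_i})$.

**Lemma 3.1** *The matrix $\tilde X(\mu)=D(\mu)^{-1}V^{*T}X(\mu)V^*D(\mu)^{-1}$ converges to a positive definite matrix $\bar X$.*

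*Proof.* The matrix is positive definite and semialgebraic, with bounded diagonal, so it has a limit $\bar X\succeq0$. Scaling the inequality $X(\mu/2)\preceq4nX(\mu)$ and taking limits gives

$$D(\tfrac12)\bar XD(\tfrac12)\preceq4n\bar X.$$

Thus $\ker\bar X$ is invariant under $D(\frac12)$. If it is nonzero, it contains an eigenvector $c$ of $D(\frac12)$, which is supported on indices of a single weight $a$. Then $(V^*c)^TX(\mu)(V^*c)=o(\mu^{2a})$, so $w(V^*c)>a$. This is impossible for an adapted basis. ∎

Give position $(i,j)$ of a symmetric matrix the weight $w_i+w_j\in[0,1]$. Let $E_a$ and $E_{\le a}$ be the spaces of symmetric matrices supported on positions of weight $a$ and of weight at most $a$, respectively. Let $\pi_a$ be the projection onto $E_a$. Define

$$L'=V^{*T}LV^*,\qquad\bar L=\bigoplus_a\pi_a(L'\cap E_{\le a}).$$

For an $n\times n$ matrix $\Omega$, let $T_\Omega B=\Omega^TB+B\Omega$. We say that $\Omega$ has *degree* $d$ if $\Omega_{ij}=0$ unless $w_j-w_i=d$. In that case $T_\Omega$ maps $E_a$ into $E_{a+d}$, and its adjoint $T_\Omega^*B=\Omega B+B\Omega^T$ maps $E_a$ into $E_{a-d}$.

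**Lemma 3.2** *If $\Omega$ has degree $d>0$ and $T_\Omega\bar L\subset\bar L$, then $\Omega=0$.*

*Proof.* Choose a basis of $L'$ that contains a basis of each $L'\cap E_{\le a}$. If a basis element $B$ first appears at level $a$, then $\mu^aD(\mu)^{-1}BD(\mu)^{-1}\to\pi_aB$, and these limits form a basis of $\bar L$. Hence the subspaces $L_\mu=D(\mu)^{-1}L'D(\mu)^{-1}$ converge to $\bar L$, and $L_\mu^\perp$ converges to $\bar L^\perp$. With $R=V^{*T}V^*$, conditions (5) become

$$\tilde X(\mu)-\mu D(\mu)^{-1}RD(\mu)^{-1}\in L_\mu,\qquad\tilde X(\mu)^{-1}-D(\mu)R^{-1}D(\mu)\in L_\mu^\perp .$$

By Lemma 3.1 we can take limits, obtaining

$$\bar X\in\bar L+E_1,\qquad\bar X^{-1}\in\bar L^\perp+E_0. \tag{11}$$

All weights lie in $[0,1]$, so $T_\Omega E_1=0$ and $T_\Omega^*E_0=0$. Also $T_\Omega^*$ preserves $\bar L^\perp$. Writing $\Delta=T_\Omega\bar X$, we deduce from (11) that

$$\Delta\in\bar L,\qquad\bar X^{-1}\Delta\bar X^{-1}=T^*_\Omega\bar X^{-1}\in\bar L^\perp .$$

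Therefore $\langle\Delta,\bar X^{-1}\Delta\bar X^{-1}\rangle=0$, and $\Delta=0$. This says that $\bar X^{1/2}\Omega\bar X^{-1/2}$ is skew-symmetric. It is also nilpotent, since $d>0$, so it is zero. ∎

We can now write the equations. The unknowns are $X\in\mathbb S^n$ and an $n\times n$ matrix $V=[v_1,\dots,v_n]$. Let $C(V)$ be the matrix with entries

$$C(V)_{(i,j),k}=v_i^TA_kv_j,\qquad i\le j,\quad k=1,\dots,m.$$

For each weight $a$ of a position, let $C_a(V)$ consist of the rows of weight greater than $a$. Choose a nonsingular submatrix of $C_a(V^*)$ of maximum order, possibly empty, with rows $I_a$ and columns $J_a$. Consider the system

$$\det C_a(V)[I_a\cup\{r\},J_a\cup\{k\}]=0\quad\text{for all }a,\text{ rows }r\notin I_a\text{ of }C_a,\text{ and }k\notin J_a, \tag{12a}$$

$$X\in L,\qquad Xv_j=0\quad\text{for all }j\text{ with }w_j>0. \tag{12b}$$

It has $O(n^6)$ scalar equations. The main result of this section is that linearizing them introduces no spurious directions.

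**Theorem 3.3** *Define the linear space*

$$\mathcal M=\{(V^*\Omega,X)\mid\Omega_{ij}=0\text{ whenever }w_i<w_j,\ \ X\in L,\ \ \ker X\supset\ker X^*\}.$$

*Equations (12) hold on $\mathcal M$, and the null space of their Jacobian at $(V^*,X^*)\in\mathcal M$ is exactly $\mathcal M$.*

*Proof.* On $\mathcal M$, each $v_j$ is a combination of vectors $v_i^*$ with $w_i\ge w_j$. This gives (12b). It also shows that the rows of $C_a(V)$ are combinations of the rows of $C_a(V^*)$, which gives (12a). In particular, $\mathcal M$ lies in the null space.

Conversely, let $(V^*\Omega,\dot X)$ be a null vector. Fix $a$ and partition $C_a$ so that $C_{11}$ is the chosen submatrix. Up to sign, the minors in (12a) are $\det C_{11}$ times the entries of the Schur complement $C_{22}-C_{21}C_{11}^{-1}C_{12}$, which vanishes at $V^*$. The derivative of this complement in the direction $V^*\Omega$ is therefore zero:

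$$\begin{bmatrix}-C_{21}C_{11}^{-1}&I\end{bmatrix}\dot C_a\begin{bmatrix}-C_{11}^{-1}C_{12}\\I\end{bmatrix}=0 .$$

So $\dot C_a$ maps the null space of $C_a(V^*)$ into its range. The derivative of $V^TAV$ is $T_\Omega(V^{*T}AV^*)$, so this means

$$T_\Omega(L'\cap E_{\le a})\subset L'+E_{\le a}. \tag{13}$$

Split $\Omega$ into components by degree. Suppose that it has a nonzero component of positive degree, and let $\Omega_d$ be the one of highest degree. Take $B\in L'\cap E_{\le a}$. By (13), there is $B'\in L'$ with $B'-T_\Omega B\in E_{\le a}$. Since $d>0$, we have

$$B'\in E_{\le a+d},\qquad\pi_{a+d}B'=T_{\Omega_d}\pi_aB.$$

Hence $T_{\Omega_d}\bar L\subset\bar L$, contradicting Lemma 3.2. Thus $\Omega_{ij}=0$ whenever $w_i<w_j$.

If $w_j>0$, column $j$ of $V^*\Omega$ now lies in $\ker X^*$. The linearization of (12b) therefore reduces to $\dot X\in L$ and $\dot Xv_j^*=0$ for these $j$. Since these $v_j^*$ span $\ker X^*$, the null vector belongs to $\mathcal M$. ∎

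## 4 Identification of the Equations

System (12) depends on discrete information that we do not know how to compute from $L$ in polynomial time. We show that it can be read from $X(\mu)$.

A *straight-line program* here starts from the entries of $X(\mu)$ and from constants. It applies a fixed sequence of additions, subtractions, multiplications, divisions by positive quantities, and *limit tests*. The limit test of a computed quantity $g(\mu)$ returns $1$ if $\lim_{\mu\downarrow0}g(\mu)\in(0,\infty]$, and $0$ otherwise. All computed quantities are semialgebraic, so the limits exist.

No branching is needed to act on the results of tests. A chosen index is stored as a 0–1 vector, selection of an entry is an inner product with that vector, and logical operations are polynomials. Loops are run for their maximum number of rounds. Determinants, and hence their derivatives, have division-free programs of polynomial length [6].

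We first orthogonalize with respect to $X(\mu)$.

> Let $u_1,\dots,u_n$ be the unit vectors;
>
> **for** $j=1,\dots,n$
>
> > choose the first $i$ for which $u_i^TX(\mu)u_i\big/\sum_lu_l^TX(\mu)u_l$ has a positive limit;
> >
> > $v_j\leftarrow u_i$, $\ d_j\leftarrow v_j^TX(\mu)v_j$;
> >
> > $u_l\leftarrow u_l-(u_l^TX(\mu)v_j/d_j)\,v_j$ for all $l$;
>
> **end for**.

The ratios sum to one, so an index $i$ is always available.

**Lemma 4.1** *The resulting matrix $V(\mu)$ converges to an adapted basis $V^*$, and $d_j\asymp\mu^{2w(v_j^*)}$.*

*Proof.* The elimination coefficients are bounded, by the pivot rule and the Cauchy–Schwarz inequality. Also $\det V(\mu)=\pm1$. So $V(\mu)$ has a nonsingular limit $V^*$.

Let $U$ be any adapted basis, with weights $w_i$. By Lemma 3.1,

$$(Uc)^TX(\mu)(Uc)\asymp\sum_i\mu^{2w_i}c_i^2\qquad\text{uniformly in }c\neq0. \tag{14}$$

On the other hand, $V(\mu)^TX(\mu)V(\mu)=\operatorname{diag}(d_j)$. By the minimax principle, the ordered eigenvalues of $X(\mu)$ are comparable both to the ordered $\mu^{2w_i}$ and to the ordered $d_j$. After renumbering the columns of $U$, we have $d_j\asymp\mu^{2w_j}$.

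Writing $v_j(\mu)=Uc$ in (14) shows that $c_i\to0$ whenever $w_i<w_j$. Hence $v_j^*\in\mathcal V_{w_j}$. The vectors $v_j^*$ with $w_j\ge a$ are independent, lie in $\mathcal V_a$, and number $\dim\mathcal V_a$. They therefore span it, and both claims follow. ∎

We use this $V^*$ from now on. For real data, "polynomial time" below refers to the number of arithmetic operations.

**Lemma 4.2** *From the basis of $L$ one can construct in polynomial time a system $H(\xi)=0$ of degree at most two and a straight-line program with these properties.*

*(i) The output $\xi(\mu)$ converges to a zero $\xi^*$ of $H$ at which the Jacobian has full row rank.*

*(ii) At every real zero of $H$ near $\xi^*$, certain designated components form a maximal pair.*

*Proof.* We write all possible systems (12) in a single form $G(b,V,X)=0$, where $b$ is a vector of 0–1 parameters. Every minor of $C(V)$, and also the zero function, has the form $\det(P_1C(V)P_2+P_3)$ for 0–1 matrices $P_1,P_2,P_3$ of fixed sizes. We reserve one such expression for each choice of a position, a row, and a column, and include the entries of these matrices in $b$. We write (12b) as linear equations for $L$ together with $b_jXv_j=0$, $j=1,\dots,n$. Let $b^*$ be a parameter value that produces (12), up to repeated and trivial equations.

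Introduce further 0–1 parameters $\gamma_l$ and free variables $\zeta_l$, and consider

$$b_i^2=b_i,\qquad\gamma_l^2=\gamma_l,\qquad G_l(b,V,X)-(1-\gamma_l)\zeta_l=0. \tag{15}$$

Let $\gamma^*$ indicate a maximal set of equations $G_l$ whose gradients in $(V,X)$ are independent at $(b^*,V^*,X^*)$. The Jacobian of (15) has full row rank at $(b^*,\gamma^*,V^*,X^*,\zeta=0)$, since each remaining equation $G_l$ has its own variable $\zeta_l$.

Nearby zeros of (15) have $b=b^*$ and $\gamma=\gamma^*$. By Theorem 3.3, the selected equations define near $(V^*,X^*)$ a manifold of dimension $\dim\mathcal M$. It contains a neighborhood of this point in $\mathcal M$, so locally it equals $\mathcal M$. At nearby zeros, therefore, $X\in L$ is positive semidefinite with $\ker X=\ker X^*$, and the vectors $v_j$ with $b_j=1$ span this kernel. By Lemma 2.2, $X$ and $N=\sum_{j=1}^nb_jv_jv_j^T$ form a maximal pair.

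Take a division-free program without tests that evaluates (15) and $N$. Introduce a variable and a defining equation for each of its steps. This gives $H$. The defining equations are triangular in the new variables, so full row rank is preserved.

It remains to compute $\xi(\mu)$. By Lemma 4.1, limit tests of $d_j$ and of $d_id_j/(d_kd_l)$ determine which weights are positive and how the sums $w_i+w_j$ are ordered. A limit test of a squared minor of $C(V(\mu))$ determines whether that minor is nonzero at $V^*$. We find $I_a,J_a$ by enlarging a nonsingular submatrix by one row and one column as long as possible; the process stops only at maximum order. This gives $b^*$. The same process, applied to the Jacobian of $G$ at $(b^*,V(\mu),X(\mu))$, gives $\gamma^*$. The output is $(b^*,\gamma^*,V(\mu),X(\mu),0)$ together with the corresponding values of the step variables. ∎

Next we replace limit tests by comparisons with $\delta$, and make the computation homogeneous. Recall $\hat y$ from Lemma 2.3.

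**Lemma 4.3** *One can construct in polynomial time a recurrence for vectors $y^1,\dots,y^K$, in which each component has one of the forms*

$$y_i^k=Q_{ki}(y^{k-1}), \tag{16a}$$

$$y_i^k=|Q_{ki}(y^{k-1})|, \tag{16b}$$

*where the $Q_{ki}$ are quadratic forms and (16b) occurs only for $k<K$. If $\theta\ll\delta\ll1$ and $y^0=\hat y$, then all components (16b) are nonzero, and $y^K$ is a positive multiple of $(1,\xi(\theta^2))$.*

*Proof.* Let $\delta$ be smaller than every positive limit of a tested quantity. For small $\mu=\theta^2$, each tested $g$ has $g(\mu)\ne\delta$, and its test returns $1$ exactly when $g(\mu)>\delta$.

Represent each quantity as a fraction $g'/g''$ with $g''>0$. Arithmetic on fractions requires no division. A test is the fraction $(h+|h|)/(2|h|)$, where $h=g'-\delta g''\ne0$. At the end, bring the outputs to a common denominator. We obtain a program that computes a positive multiple of $(1,\xi(\mu))$ from $\hat y$ using $+$, $-$, $\times$, and absolute values.

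Assign one vector $y^k$ to each step. Its first component is the square of the first component $y^{k-1}_0$ of $y^{k-1}$. Earlier values are carried forward by multiplying them by $y_0^{k-1}$. The new value is computed by its formula, homogenized to degree two with $y_0^{k-1}$. A final vector $y^K$ carries forward only the outputs. Since the first component of $\hat y$ is $1$, this reproduces the program. ∎

## 5 The Reformulation

We combine (9), (16), and the problem of finding a nearby zero of $H$. Let

$$\bar H(\eta)=\eta_0^2H(\eta'/\eta_0),\qquad\eta=(\eta_0,\eta'),$$

so that the components of $\bar H$ are quadratic forms. Define

$$z=(y^0,\dots,y^K,\eta),\qquad\Gamma(z)=\sum_{k=0}^K\|y^k\|^2+\|\eta-y^K\|^2 .$$

The form $\Gamma$ is positive definite. For a polynomial $h(z)$ of degree at most two, let $[h]$ be the affine function of $(z,Z)$ obtained by replacing $zz^T$ with a symmetric matrix $Z$. For $t\in\mathbb R^3$, let $P(t)$ be the SDP

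$$\begin{aligned}
\min\quad& n\omega+[\Gamma]\\
\text{subject to}\quad& y^0\in\mathcal B,\quad t(y^0)=t,\quad F_0(y^0)\succeq0,\quad\begin{bmatrix}1&z^T\\z&Z\end{bmatrix}\succeq0,\\
&[y_i^k-Q_{ki}(y^{k-1})]=0\quad\text{for the components (16a)},\\
&[y_i^k\pm Q_{ki}(y^{k-1})]\ge0\quad\text{for the components (16b)},\\
&[\bar H(\eta)]=0 .
\end{aligned} \tag{17}$$

Here $\omega$ is the last component of $y^0$. Let $f$ denote the objective, and let $F$ collect the inequality constraints as diagonal blocks. Let $\mathcal A_0$ be the affine space defined by all the equations except $t(y^0)=t$. We call $t$ *good* if

(a) $P(t)$ is regular;

(b) at its solution, the designated components of $\eta$ form a maximal pair;

(c) its dual solution $W$ satisfies $f-\langle W,F\rangle=\text{const}+g^Tt(y^0)$ on $\mathcal A_0$, for some $g$ with $\|g\|_\infty<1$.

**Theorem 5.1** *The vector $t=s(1,\delta,\theta)$ is good for $s\ll\theta\ll\delta\ll1$.*

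*Proof.* We construct a feasible point with $Z=zz^T$, show that the multipliers of the quadratic constraints are small, and derive a dual solution from them.

Let $h_j$ denote the polynomials in the last three lines of (17). Fix $\bar\lambda>0$ so that $\Gamma-\sum_j\lambda_jh_j$ has a positive definite Hessian whenever $\|\lambda\|_\infty\le\bar\lambda$. This number does not depend on $\delta,\theta,s$.

*The vector $\eta$.* Consider the equations

$$2(\eta-y^K)=\bar H'(\eta)^T\lambda^H,\qquad\bar H(\eta)=0. \tag{18}$$

They hold at $\eta=y^K=(1,\xi^*)$ with $\lambda^H=0$. Their Jacobian in $(\eta,\lambda^H)$ is nonsingular there, by Lemma 4.2(i). So they have an analytic solution for $y^K=(1,\xi)$ with $\xi$ in an open neighborhood $\mathcal U$ of $\xi^*$. Using Lemma 4.2, we shrink $\mathcal U$ so that $\|\lambda^H\|_\infty\le\bar\lambda$, the matrix $\bar H'(\eta)$ has full row rank, $\eta_0>0$, and the designated components of $\eta$ form a maximal pair.

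Multiplying $y^K$ and $\eta$ by the same positive number preserves (18), with the same $\lambda^H$, and preserves all these properties. We extend the solution in this way to the open cone generated by $\{1\}\times\mathcal U$.

*The primal point.* Fix $\delta$ and then $\theta$ so that Lemma 4.3 applies, $\xi(\theta^2)\in\mathcal U$, and $2n\theta<1$. On an open cone around $\hat y$, (16) and (18) define $z$ as an analytic function of $y^0$. The vector $y^k$ is homogeneous of degree $2^k$, and $\eta$ is homogeneous of degree $2^K$. Put $\phi(y^0)=\Gamma(z(y^0))$. Then $\phi(sy)/s$ is a polynomial in $s$ without constant term, whose coefficients are analytic in $y$ near $\hat y$.

Add $\phi(sy)/s$ to the objective of (9), and form the equations (3) for this perturbed problem. By Lemmas 2.3 and 2.1(ii) and the implicit function theorem, they have for small $s$ a solution $(y_s,W_s)$, with nonsingular Jacobian, that tends to $(\hat y,\hat W)$. By Lemma 2.1(i),

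$$F_0(y_s),W_s\succeq0,\qquad F_0(y_s)W_s=0,\qquad F_0(y_s)+W_s\succ0. \tag{19}$$

Set $z^*=z(sy_s)$ and $Z^*=z^*z^{*T}$. This point is feasible for $P(t)$, and its designated components form a maximal pair.

Let $c_s=(\nabla\phi)(sy_s)$, so that $c_s=O(s)$. Stationarity says that the linear function $n\omega+c_s^Ty-\langle W_s,F_0(y)\rangle$ vanishes at those $y\in\mathcal B$ with $t(y)=0$. Since $t(\cdot)$ maps $\mathcal B$ onto $\mathbb R^3$, there is a unique $g_s$ such that

$$n\omega+c_s^Ty-\langle W_s,F_0(y)\rangle=g_s^Tt(y)\qquad\text{on }\mathcal B. \tag{20}$$

By (10), $g_s\to(-n\theta^2,0,2n\theta)$. Hence $\|g_s\|_\infty<1$ for small $s$.

*The multipliers.* For each component (16b), exactly one of the two inequalities is active at $z^*$. Give the other the multiplier zero. Write the active constraint for $y_i^k$ as $y_i^k-\epsilon_{ki}Q_{ki}(y^{k-1})$ with $\epsilon_{ki}=\pm1$. Take $\lambda^H$ from (18), and define at $z^*$

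$$\lambda^K=4y^K-2\eta,\qquad\lambda^k=2y^k+\sum_i\lambda_i^{k+1}\epsilon_{k+1,i}\nabla Q_{k+1,i}(y^k),\quad k=K-1,\dots,1 .$$

With these multipliers, the gradient of $\Gamma-\sum_j\lambda_jh_j$ with respect to $(y^1,\dots,y^K,\eta)$ vanishes at $z^*$. Its gradient with respect to $y^0$ is then $c_s$, by the chain rule applied to $\phi$.

Backward induction gives $\lambda^k=O(s^{2^k})$ for all $k\ge 1$, and

$$\lambda^k=2y^k+O(s^{3\cdot2^k})\qquad\text{for }k<K.$$

For a component (16b), $y^k_i/s^{2^k}$ has a positive limit by Lemma 4.3. So for small $s$ every active scalar inequality has a positive multiplier, and $\|\lambda\|_\infty\le\bar\lambda$. It follows that

$$\Gamma(z)-\sum_j\lambda_jh_j(z)=\text{const}+c_s^Ty^0+(z-z^*)^TS(z-z^*),\qquad S\succ0. \tag{21}$$

Let $W_1=\begin{bmatrix}-z^*&I\end{bmatrix}^TS\begin{bmatrix}-z^*&I\end{bmatrix}$. Applying $[\,\cdot\,]$ to (21) and using (20), we find that on $\mathcal A_0$

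$$f=\text{const}+g_s^Tt(y^0)+\langle W_s,F_0(y^0)\rangle+\sum_j\lambda_j[h_j]+\left\langle W_1,\begin{bmatrix}1&z^T\\z&Z\end{bmatrix}\right\rangle .$$

Only the inequalities contribute to the sum. The null space of $W_1$ is spanned by $(1,z^*)$. Together with (19), this shows that we have a strictly complementary solution satisfying (c).

*Uniqueness.* Any minimizer is complementary to $W_1$, which forces $(z,Z)=(z^*,Z^*)$.

Consider any dual solution, with matrix blocks $W_0'$ and $W_1'$. By linear algebra, its scalar components extend to multipliers $\lambda'_j$ for all the $[h_j]$ such that

$$f-\langle W_0',F_0(y^0)\rangle-\sum_j\lambda'_j[h_j]-\left\langle W_1',\begin{bmatrix}1&z^T\\z&Z\end{bmatrix}\right\rangle \tag{22}$$

is constant on $\{(z,Z)\mid y^0\in\mathcal B,\ t(y^0)=t\}$. By complementarity, $W_1'$ annihilates $(1,z^*)$, and inactive inequalities have zero multipliers.

Substitute $Z=zz^T$ in (22) and differentiate at $z^*$ with respect to $(y^1,\dots,y^K,\eta)$. The last term contributes nothing. The active gradients are independent, because (16) is triangular and $\bar H'(\eta)$ has full row rank. Hence $\lambda'=\lambda$.

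The coefficient of $Z$ in (22) now shows that the lower right block of $W_1'$ is $S$. Since $W_1'$ annihilates $(1,z^*)$, we get $W_1'=W_1$. Finally, $\langle W_0'-W_s,F_0\rangle$ is constant on the set above, and $F_0(y_s)(W_0'-W_s)=0$. So $(0,W_0'-W_s)$ is a null vector of the nonsingular Jacobian at $(y_s,W_s)$, and $W_0'=W_s$. ∎

## 6 Polynomial Complexity

We need explicit parameter values and a short way to describe them. Let $\rho_j=2^{-2^j}$.

We use the following consequence of effective quantifier elimination [5, Theorem 14.16]. There is an absolute constant $c$ with this property. Take a prenex formula over the reals, of bit length $\ell\ge2$, with three free variables, two blocks of quantifiers, and integer polynomials of degree at most four. It is equivalent to a quantifier-free formula whose polynomials have degree at most $d$ and integer coefficients of absolute value at most $2^d$, where $d=2^{\ell^c}$.

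**Lemma 6.1** *The vector $\rho_{3p}(1,\rho_p,\rho_{2p})$ is good for all sufficiently large $p$. If the basis of $L$ is rational, it suffices that $p$ exceed a fixed polynomial in its bit length.*

*Proof.* Goodness of $s(1,\delta,\theta)$ is expressed by a formula of the type just described. The existential block supplies the solution and $g$. The universal block states uniqueness and the last condition in (4). Semidefiniteness is expressed by a factorization $R^TR$, definiteness by an invertible factor, and identities on affine spaces by linear equations. For rational data the formula has polynomial length.

Let $q(\delta,\theta,s)$ be a nonzero polynomial in the equivalent quantifier-free formula. For $s\ll\theta\ll\delta\ll1$, its sign is that of the coefficient of the monomial $\delta^i\theta^js^k$ with lexicographically least $(k,j,i)$.

Put $B=2^p$ and suppose $B\ge d+2$. At $(\delta,\theta,s)=(\rho_p,\rho_{2p},\rho_{3p})$ we have

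$$\delta^i\theta^js^k=2^{-(iB+jB^2+kB^3)} .$$

These exponents are distinct multiples of $B$, in the same lexicographic order. Relative to the leading monomial, the remaining terms of $q$ sum to at most $2^d\sum_{l\ge1}2^{-lB}<1$ in absolute value. Hence $q$ has the same sign at this point, and the result follows from Theorem 5.1.

For real data the polynomials have real coefficients, and the same comparison holds for all large $p$. ∎

These parameters have exponentially many bits, so we let the SDP generate them. Introduce variables $\alpha_1,\dots,\alpha_{3p}$ and $\beta_1,\dots,\beta_{2p}$, and put $\alpha_0=\frac12$ and $\beta_0=\frac12\alpha_{3p}$. Let $P_p$ be the program obtained from (17) by setting

$$t=(t_0,t_1,t_2)=(\alpha_{3p},\beta_p,\beta_{2p}),$$

adding $t_0+t_1+t_2$ to the objective, and imposing

$$\begin{bmatrix}1&\alpha_{j-1}\\\alpha_{j-1}&\alpha_j\end{bmatrix}\succeq0\quad(1\le j\le3p),\qquad\begin{bmatrix}\alpha_{3p}&\beta_{j-1}\\\beta_{j-1}&\beta_j\end{bmatrix}\succeq0\quad(1\le j\le2p). \tag{23}$$

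We can now prove the main theorem.

**Theorem 6.2** *Given a rational basis of $L\subset\mathbb S^n$, one can construct in polynomial time a regular SDP with rational data such that designated components of its solution form a maximal pair for $L$. For a real basis, $P_p$ has $n^{O(1)}+O(p)$ variables and constraints, and for all sufficiently large $p$ it is regular and yields a maximal pair.*

*Proof.* Take $p$ as in Lemma 6.1, and let $t^*$ be the resulting good vector. The size bounds follow from the construction. Quantifier elimination is not performed; only its bound is used.

At the point $\alpha_j=\rho_j$, $\beta_j=\rho_j\rho_{3p}$, we have $t=t^*$. Each block in (23) then has rank one, with null vector $(-\rho_{j-1},1)$. The quadratic forms of the blocks at these vectors are the affine functions

$$\begin{aligned}\ell_j&=(\alpha_j-\rho_j)-2\rho_{j-1}(\alpha_{j-1}-\rho_{j-1}),\\ \ell_j'&=(\beta_j-\rho_j\alpha_{3p})-2\rho_{j-1}(\beta_{j-1}-\rho_{j-1}\alpha_{3p}).\end{aligned}$$

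They form a triangular system of affine coordinates for $(\alpha,\beta)$, with origin at this point. By induction, $\alpha_j-\rho_j$ is a combination of $\ell_1,\dots,\ell_j$ with positive coefficients. The same holds for $\beta_j-\rho_j\alpha_{3p}$ and $\ell'_1,\dots,\ell'_j$.

Let $W$ and $g$ be given by property (c) at $t^*$. Since every $1+g_i$ is positive, the objective of $P_p$ can be written on its affine space as

$$\text{const}+\langle W,F\rangle+\sum_i(1+g_i)t_i=\text{const}+\langle W,F\rangle+\sum_j\sigma_j\ell_j+\sum_j\sigma_j'\ell'_j,$$

with all $\sigma_j,\sigma'_j>0$. This exhibits a strictly complementary solution. Every minimizer has $\ell_j=\ell_j'=0$, hence $t=t^*$, and so it is the one determined by $P(t^*)$.

By complementarity, any dual solution contributes multiples of $\ell_j$ and $\ell'_j$ from the blocks (23). Fixing $(\alpha,\beta)$ at its optimal value shows that the remaining blocks form a dual solution of $P(t^*)$, so they equal $W$. By Theorem 5.1, the image of $\mathcal A_0$ under $t(\cdot)$ contains $s(1,\delta,\theta)$ for $s\ll\theta\ll\delta\ll1$. Being affine, this image is all of $\mathbb R^3$. Thus $(\alpha,\beta)$ varies freely on the affine space of $P_p$, and the coefficients of $\ell_j$ and $\ell_j'$ are unique as well. ∎

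## 7 Extension to Matrix Inequalities, MLCP, and SDP

We conclude by removing the homogeneity.

**Theorem 7.1** *Let $\mathcal S=\{x\mid B_0+\sum_ix_iB_i\succeq0\}$, where the $B_i$ are rational symmetric matrices. One can construct in polynomial time a regular SDP, and a rational linear map that takes its minimizer to a triple $(x,\tau,\kappa)$, such that one of the following holds:*

*(i) $\tau>0$, $\kappa=0$, and $x/\tau$ lies in the relative interior of $\mathcal S$;*

*(ii) $\tau=0$, $\kappa>0$, and $\mathcal S$ is empty.*

*Proof.* Apply Theorem 6.2 to the space $L$ of matrices $\operatorname{diag}(\tau B_0+\sum_ix_iB_i,\ \tau)$. Recover $(x,\tau)$ from $X$ by a rational right inverse of this parametrization, and let $\kappa$ be the last diagonal entry of $N$. By (4), $\tau,\kappa\ge0$, $\tau\kappa=0$, and $\tau+\kappa>0$.

If $\mathcal S\neq\emptyset$, some $X'\succeq0$ in $L$ has last diagonal entry $1$, and $X'N=0$ gives $\kappa=0$. Conversely, if $\tau>0$, then $x/\tau\in\mathcal S$. The range of its slack matrix contains that of every $x'\in\mathcal S$. So the segment from $x'$ to $x/\tau$ can be prolonged within $\mathcal S$, and $x/\tau$ is a relative interior point. ∎

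Case (ii) includes weakly infeasible systems.

**Corollary 7.2** *Theorem 7.1 holds with $\mathcal S$ replaced by the solution set of any monotone mixed problem (2) with rational data, and in particular of any rational monotone MLCP.*

*Proof.* Put $u=(X,x)$. Given the other conditions in (2), complementarity is equivalent to the convex quadratic inequality $\langle u,Mu+q\rangle\le0$. Symmetric elimination gives $\langle u,Mu\rangle=(Ru)^T\Lambda(Ru)$, with $R$ rational and $\Lambda$ rational, diagonal, and positive definite. The inequality becomes

$$\begin{bmatrix}\Lambda^{-1}&Ru\\(Ru)^T&-\langle q,u\rangle\end{bmatrix}\succeq0 .$$

Write each linear equation as two inequalities and apply Theorem 7.1. ∎

For optimization we use Ramana's theorem [22]. From (1) one can construct in polynomial time a maximization SDP, the *extended dual*, for which weak duality holds. If (1) is feasible and bounded below, the extended dual has the same optimal value and attains it.

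**Corollary 7.3** *From any SDP (1) with rational data, one can construct in polynomial time a single regular SDP whose solution determines whether (1) is infeasible, is unbounded, has a finite unattained infimum, or has a minimizer. The infimum when finite, and a relative interior point of the set of minimizers when that set is nonempty, are ratios of rational linear functions of this solution.*

*Proof.* Let $\mathcal S_1$ be the feasible set of (1). Let $\mathcal S_2$ consist of the pairs that are feasible for (1) and its extended dual and have equal objective values. It is nonempty exactly when (1) has a minimizer, and it is then the product of the two optimal sets.

Let $\mathcal S_3$ be formed in the same way from the extended dual and its own extended dual. When $\mathcal S_1\ne\emptyset$, the set $\mathcal S_3$ is nonempty exactly when (1) is bounded below, and any of its points gives the infimum. Apply Theorem 7.1 to the three sets. The direct sum of the three regular programs is regular. ∎

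By Lemma 2.1, each of these reformulations is primal and dual strictly feasible and has a central path that is analytic at its endpoint. Newton's method for $\Psi=0$ converges quadratically from all points sufficiently far along that path. In case (i) of Theorem 7.1, the error in $x/\tau$ is $O(\|\Psi\|)$ near the solution, so the recovered points converge R-quadratically. The strict complementarity and nondegeneracy hypotheses of [2, 11, 16] hold for the reformulation whatever the original problem may be.

Finally, we note three limitations. The reformulation is an SDP even when the input is an MLCP, so it calls for the semidefinite counterparts of the algorithm in [26]. For real data we have no bound on $p$ in terms of $n$ alone. Most important, the solution contains doubly exponentially small numbers, and we give no polynomial bound on the work needed to reach the region of fast convergence. Our results therefore remove degeneracy at polynomial cost in size, but leave the problem of conditioning open.
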